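\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\erf}{\operatorname{erf}}
\title{Summable instability has measure zero\\ in the zero temperature overlap map\\ of high order neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero temperature overlap map of the diluted neural network with fourth order corrections, at the weights $\varepsilon>1$ where a chaotic phase has been reported. Call a point of the phase diagram summable if the derivatives $D_n$ along the orbit of the stored pattern satisfy $\sum 1/D_n<\infty$. A positive Lyapunov exponent of that orbit is a special case. We prove that the summable points have zero area, and that every point with a positive exponent is a density point of stable cycles (from one side, on the crisis line). Under a slow recurrence condition the multipliers of these cycles obey a universal law. The results extend to transversal families of unimodal maps with negative Schwarzian derivative and a flat top of type $\exp(-|x|^{-\ell})$, $\ell>1$. For such families they settle the summable case of a conjecture of Dobbs. Non-summable parameters are not treated.
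\end{abstract}

\section{INTRODUCTION}

In the limit of extreme asymmetric dilution, the retrieval dynamics of a neural network reduces to a map of an interval \cite{dgz}. With high order synapses this map need not be monotone. Wang and Ross \cite{wang} found periodic and chaotic orbits in one such model. Lemke, Arenzon and Tamarit \cite{lat} (hereafter LAT) reported a periodic or chaotic phase in the Truncated model, extending down to zero temperature. We ask how much of that phase is chaotic.

For maps with a quadratic maximum, chaos has positive measure in parameter space, by the theorems of Jakobson \cite{jak} and of Benedicks and Carleson \cite{bc}. Let $D_n$ be the absolute derivative of the $n$th iterate at the critical value. The map is {\em Collet--Eckmann} if $D_n$ grows exponentially, and {\em summable} if $\sum 1/D_n<\infty$. Extending work of Tsujii \cite{tsu1}, Gao and Shen \cite{gao} proved that, for non-flat critical points and repelling cycles, a transversal summable parameter is a density point of Collet--Eckmann ones. In the quadratic family almost every parameter without a stable cycle is Collet--Eckmann \cite{lyu,am}.

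The LAT map is of a different kind. Its crosstalk noise cancels at one value of the overlap, and at zero temperature this produces a flat maximum, of type $\exp(-|x|^{-\ell})$ with $\ell=2$. Benedicks and Misiurewicz \cite{bm} studied flat tops with a non-recurrent critical orbit. Thunberg \cite{thun} obtained a positive measure of Collet--Eckmann parameters for $\ell<1/8$. For $\ell\ge1$ Dobbs \cite{dobbs1} ruled out absolutely continuous invariant probabilities with positive exponent, and he conjectured, for a model family, that almost every parameter is hyperbolic. The closest result in parameter space known to us concerns the complex exponential family, where Dobbs \cite{dobbs2} showed that Misiurewicz parameters are density points of hyperbolic ones.

Here we prove that for $\ell>1$ the theorem of Gao and Shen is reversed. In a flat family with negative Schwarzian derivative, stable cycles have positive upper density at every transversal summable parameter, so these parameters form a null set. At transversal Collet--Eckmann parameters the density is one (from one side, at a boundary crisis). Neither statement needs a further assumption on the recurrence of the critical orbit. For the LAT map we also prove transversality, so the conclusions hold throughout the region $\varepsilon>1$. This falls short of the full conjecture, since non-summable parameters and the case $\ell=1$ are left open.

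Section \ref{map.sec} introduces the map and proves transversality. Section \ref{orbit.sec} contains the estimates on orbits. The theorems are stated and proved in section \ref{results.sec} and discussed in section \ref{conc.sec}.

\section{THE OVERLAP MAP}
\label{map.sec}

We take as given the LAT recursion for the overlap, at load $\alpha$, fourth order weight $\varepsilon$ and temperature $T=1/\beta$:
\begin{equation}
m\mapsto\big\langle\tanh\beta\,[\,m+\sqrt\alpha\,(1-\varepsilon m^2)Z\,]\big\rangle ,
\label{mapT}
\end{equation}
where $Z$ is a standard gaussian variable. At $T=0$ it becomes
\begin{equation}
\phi(m)=\erf\left[\frac{m}{\sqrt{2\alpha}\,|1-\varepsilon m^2|}\right].
\label{map0}
\end{equation}
LAT write this map without the modulus. That changes signs along an orbit, but neither $|m|$ nor the absolute derivatives. For $\varepsilon>1$ the map has its maximum at $m=\varepsilon^{-1/2}$, with value 1. The critical orbit is thus the orbit that starts from the stored pattern.

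We work in a more general setting. Let $I\ni0$ be an open interval and let $f_t:I\to I$ be $C^3$ in $(t,x)$, for $t$ near the origin of $\mathbb R^d$. Write $f=f_0$, $v(t)=f_t(0)$ and $v=v(0)$. The family is {\em flat of order} $\ell$ if:
\begin{itemize}
\item[(F1)] $f_t'>0$ for $x<0$, $f_t'<0$ for $x>0$, and both branches map onto $(\inf I,v(t))$;
\item[(F2)] $Sf_t=f_t'''/f_t'-\frac32(f_t''/f_t')^2<0$ for $x\ne0$;
\item[(F3)] $f''/f'\sim a\ell\,x^{-1}|x|^{-\ell}$ as $x\to0$, with $a>0$, and $\ln|f_t'|=(1+O(|t|))\ln|f'|$ uniformly near $x=0$.
\end{itemize}
We always assume $\ell>1$. An example is $-1+b(1-e^{1-|x|^{-\ell}})$ on $(-1,1)$, with parameter $b\in(1,2)$.

Define the {\em depth} $u(x)=-\ln(v-f(x))$ and the intervals $V(s)=\{u\ge s\}$. By (F3) and l'H\^opital's rule,
\begin{equation}
u\sim a|x|^{-\ell},\qquad |u'|\sim a\ell|x|^{-\ell-1},\qquad |f'|=e^{-u}|u'| .
\label{depth}
\end{equation}
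For $s$ large and $|t|s\le1$ it follows that
\begin{equation}
|f_t-v(t)|\le Ce^{-s},\qquad |f_t'|\le Cs^{1+1/\ell}e^{-s}\qquad\mbox{on }V(s).
\label{top}
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

Put $x_n=f^n(x)$, $D_n(x)=|(f^n)'(x)|$ and $D_n=D_n(v)$. We call $f$ {\em summable} if the orbit $v_n$ stays in a compact subset of $I$ and $\sum1/D_n<\infty$. In that case we define, with $v_{-1}=0$,
\begin{equation}
Q=\sum_{n\ge0}\frac{\nabla_tf_t(v_{n-1})|_{t=0}}{(f^n)'(v)}
=\lim_{n\to\infty}\frac{\nabla_tf_t^n(v(t))|_{t=0}}{(f^n)'(v)} .
\label{Q}
\end{equation}
The family is {\em transversal} if $Q\ne0$. A parameter is {\em regular} if its critical orbit converges to a cycle with multiplier $|\mu|<1$.

\begin{proposition}
\label{net.prop}
In the coordinate $\varepsilon m^2-1$, the maps (\ref{map0}) with $m>0$ form a flat family of order 2 about every point $\alpha>0$, $\varepsilon>1$. If $\sum1/|(\phi^n)'(1)|<\infty$, the map is summable and the family is transversal.
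\end{proposition}

\begin{proof}
Use the parameters $\kappa=\sqrt\varepsilon$ and $b=(2\alpha\varepsilon)^{-1/2}$. In the coordinate $X=\varepsilon m^2$ the map is $\kappa^2\Phi(b^2X/(1-X)^2)$, where $\Phi(z^2)=E(z)^2$ and $E=\erf$. Near $X=1$ the logarithm of its absolute derivative is $-b^2X/(1-X)^2-2\ln|1-X|$ plus a smooth function. This gives (F3), and (F1) is clear.

The map $X/(1-X)^2$ is a square composed with real M\"obius maps, so its Schwarzian is negative. Since $SE=-2-2z^2$, the chain rule gives
$$4z^2\,S\Phi(z^2)=\frac{3}{2z^2}\Big[1-\Big(\frac{zE'}{E}\Big)^2\Big]-2-2z^2 .$$
From $E/(zE')=\sum_n(2z^2)^n/(2n+1)!!$ we get $zE'/E\ge1-\frac23z^2$. The bracket is therefore at most $\frac43z^2$, and (F2) follows.

Suppose now that the series in the statement converges. For small $m>0$ either $\phi(m)>m$ or $\phi'(m)<1$. In the second case an orbit that came near 0 would converge to it with bounded derivatives. In both cases the critical orbit stays away from 0, so the map is summable.

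For transversality we use Thurston's contraction of quadratic differentials, in the manner of Epstein, Tsujii \cite{tsu2} and Levin \cite{levin}. Let
$$F(z)=\kappa\erf\frac{bz}{1-z^2},\qquad w_n=F^n(\kappa),\qquad d_n=(F^n)'(\kappa).$$
The critical orbit in the coordinate $X$ is $w_n^2$. Up to nonzero factors, the two components of $Q$ are
$$\sum_{n\ge0}\frac{w_n}{d_n}\qquad\mbox{and}\qquad\sum_{n\ge0}\frac1{d_n}\Big(\frac{2w_n}{1+w_n^2}-w_n\Big).$$
Assume that both vanish, and put
$$q(z)=\sum_{n\ge0}\frac1{d_n}\Big(\frac1{z-w_n}-\frac1{z+w_n}\Big).$$
Then $q(z)=O(z^{-4})$ at infinity, $q$ is integrable on $\mathbb C$, and $q(\pm i)=0$. Also $q\not\equiv0$, because $|w_n|<\kappa$ for $n\ge1$, so that the measure $\bar\partial q$ has an atom at $\kappa$.

Consider $F_*q(w)=\sum_{F(z)=w}q(z)/F'(z)^2$. The sum converges in $L^1$ and $\|F_*q\|_1\le\|q\|_1$. The error function has no critical points, and its only finite asymptotic values are $\pm1$. Hence, over $\mathbb C\setminus\{\pm\kappa\}$, the map $F$ is a covering except for simple branching at $z=\pm i$. This branching creates no pole, since $q(\pm i)=0$. Neither does $z=\infty$, where $q\,dz^2$ is holomorphic. An atom $1/d_n$ of $\bar\partial q/\pi$ at $w_n$ is sent to an atom $1/d_{n+1}$ at $w_{n+1}$, and likewise at $-w_n$. So $F_*q-q$ is holomorphic outside $\pm\kappa$. Being integrable, it has at most two simple poles and is $O(z^{-3})$ at infinity. It therefore vanishes.

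Thus $\|F_*q\|_1=\|q\|_1$, and almost everywhere all terms of $F_*q$ have the argument of $q$. On a small disc far from the origin, each inverse branch $G$ then satisfies $q(G)G'^2=c_G\,q$, with constants $c_G>0$ and $\sum c_G=1$. Continuation around large circles preserves $c_G$. It also produces infinitely many distinct branches, because the singularities of $\erf^{-1}$ over infinity are logarithmic. This contradicts $\sum c_G=1$.
\end{proof}

\section{THE CRITICAL ORBIT}
\label{orbit.sec}

In this section the family is flat and $f$ is summable. The theorems of Singer and Ma\~n\'e used below are in ref.~\cite{dmvs}; neither needs a non-flat critical point.

Since $D_n\to\infty$, the critical orbit cannot converge to a cycle unless it lands on a repelling one. Hence $f(v)<0<v$ and $f^2(v)\ge f(v)$, so the core $[f(v),v]$ is invariant. By Singer's theorem, the immediate basin of a non-repelling cycle contains 0 or reaches an end of $I$. Such a cycle in the core would attract the critical orbit, so there is none.

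If $f(v)$ is a fixed point we speak of a {\em crisis}, and let $K$ be the core. Otherwise let $K$ be a slightly larger invariant compact interval, with $v$ in its interior, which $f^2$ maps into the core. By Ma\~n\'e's theorem, for each $s$ the orbits in $K$ expand at a uniform exponential rate while they stay outside $V(s)$, and those that never enter $V(s)$ form a null set.

Write $\lambda B$ for the interval concentric with $B$ and $\lambda$ times as long. An interval containing $x_n$ {\em pulls back} if it is the diffeomorphic image under $f^n$ of an interval containing $x$. The distortion of a map is the largest ratio of two values of its derivative. By (F2), $|G'|^{-1/2}$ is concave for every inverse branch $G$ of an iterate. This gives the Koebe principle: if $(1+\sigma)B$ pulls back, the distortion over $B$ is at most $(1+2/\sigma)^2$. The intermediate iterates then have at most the square of this distortion. For $x\in K$ and fixed $\sigma$, the intermediate preimages of $B$ stay in a fixed compact subset of $I$.

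The first lemma combines Przytycki's shrinking neighborhoods \cite{prz} with the one-sided Koebe estimate of Nowicki and van Strien \cite{nvs}.

\begin{lemma}
\label{pull.lem}
Let $x\in K$, $x_n\in B$ and $(1+3\sigma)B\subset I$. Suppose that $(1+2\sigma)B$ does not pull back. Then there is $p<n$ with $v_p\in(1+3\sigma)B$ such that $y=x_{n-p-1}$ and $\Gamma=D_p(f(y))$ satisfy
$$\Gamma\ge cD_p,\qquad e^{-u(y)}\le C|B|/D_p,\qquad \Gamma e^{-u(y)}\le C(p+1)^4|B| .$$
The constants depend only on $\sigma$.
\end{lemma}

\begin{proof}
Let $B_p=(1+2\sigma+\sigma/(p+2))B$. Suppose that $B_{p-1}$ has been pulled back $p$ steps by a branch $G$. If $v\notin G(B_p)$, then by (F1) $B_p$ pulls back $p+1$ steps. So $v\in G(B_p)$ for some $p<n$, and then $G(v_p)=v$ and $G(x_n)=f(y)$.

The function $|G'|^{-1/2}$ is positive and concave on $B_{p-1}$, and $x_n$ is at distance at least $\sigma|B|$ from the ends. Hence $|G'|\le C/D_p$ at $x_n$, and also between $x_n$ and $v_p$. This gives the first two bounds. The third holds because $G$ has distortion at most $C(p+1)^4$ on $B_p$.
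\end{proof}

The next lemma shows that changing the parameter by $t$ acts like moving the critical value by $Q\cdot t$. For small $\tau$, let $k=k(\tau)$ be the first time at which $D_k\ge\tau^{-1/4}$.

\begin{lemma}
\label{par.lem}
Let $|t|\le\tau$, $x=v+Q\cdot t$, $n\ge k$ and $r\le\tau$. Suppose that the $f^j$, $j\le n$, map $[x-r,x+r]$ diffeomorphically into a fixed compact subset of $I$, with bounded distortion. Suppose also that, as $\tau\to0$,
$${\cal E}:=\tau^{3/2}+\tau\sum_{j>k}\frac1{D_j}+\tau\sum_{k<j\le n}\frac1{D_j(x)}=o(r).$$
Then $|f_t^n(v(t))-x_n|\le C{\cal E}D_n(x)$, and $|(f_t^n)'|\asymp D_n(x)$ within distance $r/4$ of $v(t)$.
\end{lemma}

\begin{proof}
Let $y=v(t)+\eta$ with $|\eta|\le C\tau$, and put $e_j=(f_t^j(y)-v_j)/(f^j)'(v)$. Taylor's formula gives
$$e_{j+1}=e_j+\frac{\nabla_tf_t(v_j)|_{t=0}\cdot t}{(f^{j+1})'(v)}+O\Big(\frac{e_j^2D_j^2+\tau^2}{D_{j+1}}\Big).$$
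For $j<k$ we have $D_j^2<\tau^{-1/2}$. By induction and summability, $e_j=O(\tau)$ for $j\le k$, and $e_k=\eta+Q\cdot t+O({\cal E})$. The orbit misses 0 before time $k$, since it stays within $C\tau^{3/4}$ of $v_j$ while $|f'(v_j)|\ge c\tau^{1/4}$.

Now take $|\eta|\le r/2$. Comparing with the same expansion at $t=0$ gives $f_t^k(y)=f^k(z_k)$ for some $z_k=x+\eta+O({\cal E})$. If $f_t^j(y)=f^j(z_j)$, then $f_t^{j+1}(y)$ is within $C\tau$ of $f^{j+1}(z_j)$. So it equals $f^{j+1}(z_{j+1})$ with $|z_{j+1}-z_j|\le C\tau/D_{j+1}(x)$. All these points stay in $[x-r,x+r]$, and $z_n=x+\eta+O({\cal E})$. Taking $\eta=0$ proves the first claim.

It also follows that $f_t^n$ is a diffeomorphism on $|\eta|\le r/2$. The images of the four points $\eta=\pm r/4,\pm r/2$ are at mutual distances $\asymp rD_n(x)$. The Koebe principle for $f_t$ gives the second claim.
\end{proof}

For the rest of this section we assume
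\begin{equation}
\liminf_{n\to\infty}\frac{\ln D_{n+1}}{\ln D_n}>0 .
\label{A}
\end{equation}
Collet--Eckmann maps satisfy this, since $\ln D_n\le Cn$. By (\ref{depth}) and (\ref{A}) there is $\gamma\in(0,\frac12]$ such that $\ln D_n\ge(1+3\gamma)u(v_n)$ whenever $u(v_n)$ is large. We can therefore fix a small $\sigma$ and then a large $s_0$ so that, for $s\ge s_0$,
\begin{equation}
v_p\in(1+3\sigma)V(s)\quad\Longrightarrow\quad D_p\ge e^{(1+2\gamma)s}.
\label{star}
\end{equation}
With $B=V(s)$, and $s_0$ increased if necessary, Lemma \ref{pull.lem} then gives
\begin{equation}
u(y)\ge(1+\gamma)s,\qquad \Gamma\ge e^{(1+\gamma)s}.
\label{step}
\end{equation}
Fix $\delta$ so small that for $|B|=2\delta$ the same lemma gives $u(y)\ge s_0$.

Set $B(y)=V(u(y))$ if $u(y)\ge s_0$, and $B(y)=[y-\delta,y+\delta]$ otherwise. A time $n$ is {\em good} for $x$ if $(1+2\sigma)B(x_n)$ pulls back. Time 0 is always good. At a good time the pullback $W_n\ni x$ of $B(x_n)$ has length $|W_n|\asymp|B(x_n)|/D_n(x)$. We decompose orbits backwards until a good time is reached, as Graczyk and Smirnov \cite{gs} do for rational maps.

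\begin{lemma}
\label{A.lem}
Assume (\ref{A}). Let $x\in K$ and let $s$ be large.
\begin{itemize}
\item[(a)] If $x_n\in V(s)$ and $x_0,\dots,x_{n-1}\notin V((1+\gamma)s)$, then $(1+2\sigma)V(s)$ pulls back.
\item[(b)] If $x_0,\dots,x_{n-1}\notin V(s)$, then $D_n(x)\ge ce^{-s}$.
\item[(c)] There is $N_0$ such that every point of $K$ is within $\delta/2$ of a point of $K$ that reaches 0 in at most $N_0$ steps.
\item[(d)] If $x_0,\dots,x_{n-1}\notin V(s)$ and $D_j(x)\le e^{2s}$ for all $j\le n$, then $n\le\exp(C\ln^2s)$.
\item[(e)] For large $n$, $D_n\ge(\max_{j\le n}D_j)^c$ and $\ln n\le C(\ln\ln D_n)^2$.
\item[(f)] If $x_0,\dots,x_n\notin V(s)$, there is a good time $n^*\le n$ with $D_n(x)\le D_{n^*}(x)\exp(C\ln^3s)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) is immediate from (\ref{step}).

(b) Suppose $x_0,\dots,x_n\notin V(s)$. If $n$ is not good, pass to the time $n-p-1$ given by Lemma \ref{pull.lem}, and repeat until a good time $n^*$ is reached. After the first step the depth is at least $s_0$. Each later step multiplies it by at least $1+\gamma$, so there are at most $C\ln s$ steps.

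A step taken from a time $j$ has $\Gamma|f'(x_j)|\ge1$ if $u(x_j)\ge s_0$, and $\Gamma|f'(x_j)|\ge c$ otherwise. Since $|W_{n^*}|\le C$, we get
$$D_{n+1}(x)\ge cD_{n^*+1}(x)\ge c\,|B(x_{n^*})|\,|f'(x_{n^*})|\ge ce^{-s}.$$

(c) Let $n_1<n_2<\dots$ be good times at which the orbit is in $V(s_0)\setminus\{0\}$, and let $z_i\in W_{n_i}$ satisfy $f^{n_i}(z_i)=0$. The map $f^{n_j}$ has no critical point within distance $c|W_{n_j}|$ of $W_{n_j}$. For $i<j$ this gives $|z_i-x|\ge c|W_{n_j}|$. It also gives $|z_i-x|\ge(1+c)|z_j-x|$ when $z_i$ and $z_j$ are on the same side of $x$. At least half of $z_1,\dots,z_{j-1}$ are on one side, so
\begin{equation}
|W_{n_j}|\le Ce^{-cj}.
\label{shrink}
\end{equation}
Almost every orbit in $K$ accumulates on 0 without hitting it, and by (a) its sufficiently deep closest approaches are good times. The preimages of 0 are thus dense in $K$, and (c) follows by compactness.

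(d) Let $N(s)$ be the least integer such that every orbit segment of length at least $N(s)$ in $K\setminus V(s)$ has derivative at least $e^s$. By Ma\~n\'e's theorem $N(s)$ is bounded for bounded $s$. Put $s'=s/(1+\gamma)$ and consider a segment outside $V(s)$. By (a), its visits to $V(s')$ are good times.

If there are more than $Cs$ such visits, (\ref{shrink}) shows that the derivative exceeds $e^{3s}$ at one of them. Otherwise, if the segment is longer than a large multiple of $sN(s')$, it contains $8N(s')$ consecutive steps outside $V(s')$, which contribute at least $e^{4s}$. In either case (b) shows that the total derivative exceeds $e^s$. Hence $N(s)\le CsN(s')$, and so $\ln N(s)\le C\ln^2s$. The hypothesis of (d) forces $n<3N(s)$.

(e) Let $M=\max_{j\le n}D_j$ and $s=\ln M/(1+2\gamma)$. For large $n$ the points $v_0,\dots,v_n$ are outside $V(s)$. Applying (b) from the time of the maximum gives $D_n\ge cMe^{-s}$, and (d) bounds $n$.

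(f) Each step in the proof of (b) contributes a factor $|f'(y)|\Gamma\le Cs^2(p+1)^4$ to $D_n(x)/D_{n^*}(x)$. Since $D_p\le Ce^s$, part (e) gives $\ln(p+1)\le C\ln^2s$. There are at most $C\ln s$ steps.
\end{proof}

\section{RESULTS}
\label{results.sec}

Let ${\cal B}_\tau$ be the ball $|t|\le\tau$. At a crisis, let it be only the half ball on which $Q\cdot t\le0$.

\begin{theorem}
\label{main.thm}
Let $f_t$ be a flat family of order $\ell>1$, with $f$ summable and $Q\ne0$. Let $P(\tau)$ be the fraction of ${\cal B}_\tau$ occupied by regular parameters.
\begin{itemize}
\item[(i)] $\limsup_{\tau\to0}P(\tau)>0$.
\item[(ii)] If (\ref{A}) holds, in particular if $f$ is Collet--Eckmann, then with $h=\ln(1/\tau)$
$$1-P(\tau)=O\big(h^{-(\ell-1)/(2\ell)}\ln^3h\big).$$
\item[(iii)] If $\ln D_{n+1}/\ln D_n\to1$, in particular if the critical point is not recurrent, then for every $\theta>0$ the fraction of ${\cal B}_\tau$ that is regular with multiplier $|\mu|\le\tau^\theta$ tends to $(1+\theta)^{-1/\ell}$.
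\end{itemize}
\end{theorem}

A stable cycle is born when the critical orbit returns at a depth greater than the logarithm of its accumulated derivative. Under (\ref{A}) this happens for most nearby parameters, through a large number of narrow windows. When (\ref{A}) fails, the orbit of $f$ itself comes close to being captured, and a single window suffices.

\begin{proof}[Proof of (ii)]
Put
$$H=h^{(1+1/\ell)/2},\qquad s=h-4H,\qquad V=V(s),$$
so that $h^{1/\ell}\ll H\ll h$. Let $J=\{x\in K:|x-v|\le|Q|\tau\}$. The map $t\mapsto v+Q\cdot t$ sends the uniform law on ${\cal B}_\tau$ to a law on $J$ with density at most $C/\tau$. For $x\in J$ let $n=n(x)$ be the first entry time into $V$. It is finite almost everywhere.

\smallskip\noindent{\em Step 1: most orbits enter $V$ before their derivative exceeds $e^{h+H}$.}
Let $A$ be the set of $x\in J$ with $D_j(x)>e^{h+H}$ for some $j\le n(x)$. Let $\Delta$ be a large constant times $\ln^3h$.

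Take $x\in A$ and $\eta\in[h+2\Delta,h+H-\Delta]$, and let $j$ be the first time with $D_j(x)\ge e^\eta$. Then $D_j(x)\le Ce^\eta$ and $j<n(x)$. Lemma \ref{A.lem}(f) gives a good time $j^*\le j$, and $W=W_{j^*}$ satisfies
$$e^{-\eta-\Delta}\le|W|\le e^{-\eta+\Delta}.$$
The interval $B(x_{j^*})$ either contains $V$ or has radius $\delta$. Using Lemma \ref{A.lem}(c) in the second case, we find in $W$ an interval of length at least $ch^{-1/\ell}|W|$ that enters $V$ by time $j^*+N_0$. Up to that time the derivatives on this interval are at most $Ce^\eta$, so it is disjoint from $A$.

Take values of $\eta$ spaced by $3\Delta$, and let $\rho$ be a small constant times $h^{-1/\ell}$. For each $x\in A$ we obtain at least $cH/\Delta$ integers $i$, with $2^{-i}\le\tau$, such that $[x-2^{-i},x+2^{-i}]$ contains an interval of length $4\rho2^{-i}$ disjoint from $A$. For each such $i$ it contains a length at least $\rho2^{-i}$ of the set
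$$Z_i=\{y:\ \rho2^{-i}<\mbox{dist}(y,A)\le2\rho2^{-i}\}.$$
The $Z_i$ are disjoint and lie within $C\tau$ of $v$. As in the classical estimate for the Marcinkiewicz integral, Fubini's theorem gives
$$\frac{c\rho H}{\Delta}|A|\le\sum_i2^i\int_A\big|Z_i\cap[x-2^{-i},x+2^{-i}]\big|\,dx\le2\sum_i|Z_i|\le C\tau .$$
Thus $|A|\le C\tau h^{1/\ell}\Delta/H$.

\smallskip\noindent{\em Step 2: most orbits enter $V$ at depth at least $h+4H$.}
By Lemma \ref{A.lem}(a), $(1+2\sigma)V$ pulls back from time $n(x)$. Let $U\subset\hat U$ be the pullbacks of $V$ and $(1+\sigma)V$. The interval $\hat U$ extends a distance $c|U|$ beyond $U$ on each side, so $|U|\le C\tau$ if $v\notin\hat U$. If $v\in\hat U$, then (\ref{star}) gives $|U|\le C/D_n=o(\tau)$. In both cases
\begin{equation}
|U|\le C\tau,\qquad D_n(x)\ge e^h/h .
\label{U}
\end{equation}

On each $f^j(U)$, $j<n$, the ratio $f'/f'(x_j)$ is bounded above and below. Hence $u<s+C_1$ there, for a constant $C_1$. The points of $U$ that are sent into $V(s+C_1)$ therefore enter it for the first time at time $n$. These subintervals are disjoint for distinct pairs $(U,n)$, and each fills a fraction $1-o(1)$ of its $U$. For any interval $J'\subset J$, summing over the pairs that arise from $x\in J'$, we get
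\begin{equation}
\sum|U|\le(1+o(1))\,\big(|J'|+2\sup|U|\big).
\label{sumU}
\end{equation}
By (\ref{depth}), $V\setminus V(h+4H)$ is a fraction $O(H/h)$ of $V$. So the points $x\in J$ with $u(x_n)<h+4H$ have measure at most $C\tau H/h$.

\smallskip\noindent{\em Step 3: the remaining parameters are regular.}
Let $x=v+Q\cdot t\notin A$ and $u(x_n)\ge h+4H$. We check the hypotheses of Lemma \ref{par.lem}. By Lemma \ref{A.lem}(e), $D_j\ge e^{ch}$ for $j>k$, and $\sum D_j^{-1/2}<\infty$. Hence $\sum_{j>k}1/D_j\le e^{-ch}$.

Let $n_1$ be the first time with $D_{n_1}\ge e^{h-H}$. For $j<n_1$ we have $u(v_j)\le h$, so $|f''/f'|\le Ch^2$ within distance $1/h$ of $v_j$. Also $\tau\sum_{j<n_1}D_j\le n_1e^{-H}=o(h^{-2})$, again by Lemma \ref{A.lem}(e). Induction on $j$ now gives $D_j(\cdot)\asymp D_j$ on $J$ for all $j\le n_1$. With (\ref{U}) this shows that $n>n_1\ge k$.

For $n_1\le j\le n$, Lemma \ref{A.lem}(b) gives $D_j(x)\ge ce^{h-H}e^{-s}=ce^{3H}$. By Lemma \ref{A.lem}(d), $n=e^{o(H)}$. Therefore ${\cal E}\le\tau e^{-2H}$. We may take $r=c|U|$, which is at least $\tau e^{-H}/h$. So Lemma \ref{par.lem} applies.

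Let $V'=V(h+3H)$. By (\ref{top}), $f_t(V')$ lies within $C\tau e^{-3H}$ of $v(t)$. Hence $f_t^{n+1}(V')$ lies within $Ce^{-H}$ of $x_n$, and so in the interior of $V'$. On $V'$ we have $|(f_t^{n+1})'|\le Ch^2e^{-2H}<1$. Thus $V'$ contains an attracting periodic point $z$, which attracts 0. The fraction of parameters discarded in the first two steps is $O(h^{1/\ell}\Delta/H+H/h)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of (iii)]
The cycle just found has period $n+1$, since its other points lie in the intervals $f^j(\hat U)$ or close to the $v_j$, and so outside $V'$. Its multiplier satisfies $|\mu|\asymp|f_t'(z)|D_n(x)$, where $|z-x_n|\le Ce^{-H}$ and $\ln D_n(x)=h+O(H)$. It therefore suffices to show that $u(x_n)\ge(1+\theta)h$ with limiting probability $(1+\theta)^{-1/\ell}$.

The hypothesis gives $u(v_n)=o(\ln D_n)$. So (\ref{star}) and Lemma \ref{A.lem}(a) hold for any fixed $\sigma$, however large, once $s$ is large. Repeat Step 2 with such a $\sigma$. The distortion on each $U$ is then $1+O(1/\sigma)$, and $|U|\le C\tau/\sigma$ with $C$ independent of $\sigma$.

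By (\ref{depth}), $|V((1+\theta)h)|/|V|\to(1+\theta)^{-1/\ell}$. Let $J'\subset J$ be an interval of length comparable with $\tau$. By (\ref{sumU}), the fractions of $J'$ for which $x_n$ is inside and outside $V((1+\theta)h)$ are at most $(1+\theta)^{-1/\ell}$ and $1-(1+\theta)^{-1/\ell}$, up to errors that vanish as $\tau\to0$ and then $\sigma\to\infty$. The two fractions add up to one, so both bounds are attained in the limit. The claim follows on approximating the density of $Q\cdot t/\tau$ by step functions.
\end{proof}

\begin{proof}[Proof of (i)]
By (ii) we may assume that (\ref{A}) fails. Put $g_j=\ln D_{j+1}$ and $u_j=u(v_j)$. Call $j$ a return if $u_j$ exceeds a fixed constant, chosen so large that $g_j\ge1$ at all returns. By (\ref{depth}), the failure of (\ref{A}) means that $g_j/u_j$ has infimum zero over the returns.

Given a large $\Lambda$, choose a return $n$ that minimizes $g_j/u_j$ among the finitely many returns with $g_j\le\Lambda$. Write $g=g_n$ and $s=u_n$. As $\Lambda\to\infty$ we have $g\to\infty$ and $g=o(s)$. By the choice of $n$, every return $j$ satisfies
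\begin{equation}
g_j\ge g\min(1,u_j/s).
\label{record}
\end{equation}

Let $B$ be the interval, on the side of $v_n$, where $s\le u\le s+4g$. Let $\nu=|u'(v_n)|$ and take $\sigma=1/25$. On $(1+3\sigma)B$ we have $|u'|\sim\nu$ and $u\ge s-g/4$. In particular $|B|\sim4g/\nu$.

We claim that $(1+2\sigma)B$ pulls back along $v_0,\dots,v_n$. Otherwise take $p$ from Lemma \ref{pull.lem}, and put $j=n-p-1$. By (\ref{record}), $g_p\ge g/2$, so $D_p\ge ce^{s+g/4}/\nu$. The lemma then gives
$$e^{-u_j}\le Cg\,e^{-s-g/4}<e^{-s},\qquad
\frac{D_{n+1}}{D_{j+1}}=\Gamma\,|f'(v_n)|\ge ce^{g/4}>1 .$$
Thus $u_j>s$ and $g_j<g$, which contradicts (\ref{record}).

Let $W\ni v$ be the pullback of $B$. Since $D_n=e^{s+g}/\nu$, we have $|W|\asymp ge^{-s-g}$. The subinterval $W_0$ on which $s+2g\le u(x_n)\le s+3g$ has comparable length. Put $\tau=2|W|/|Q|$. The critical point is recurrent, so there is no crisis, and $x=v+Q\cdot t$ belongs to $W_0$ for a fraction at least $c$ of ${\cal B}_\tau$.

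For these $t$, Lemma \ref{par.lem} applies with $r=c\tau$. Indeed $n\ge k$ because $D_n\ge\tau^{-1/4}$, and ${\cal E}=o(\tau)$ by bounded distortion and summability. Let $V'=V(s+3g/2)$. By (\ref{top}), $f_t(V')$ lies within $o(\tau)$ of $v(t)$. So $f_t^{n+1}(V')$ lies within $o(|B|)$ of $x_n$, hence in the interior of $V'$. On $V'$,
$$|(f_t^{n+1})'|\le C\nu e^{-s-3g/2}D_n=Ce^{-g/2}<1 .$$
These parameters are regular, and $\tau\to0$ as $\Lambda\to\infty$.
\end{proof}

We now return to the network.

\begin{theorem}
\label{net.thm}
For the map (\ref{map0}) with $\alpha>0$ and $\varepsilon>1$, let $D_n=|(\phi^n)'(1)|$.
\begin{itemize}
\item[(i)] The points $(\alpha,\varepsilon)$ with $\sum1/D_n<\infty$ have zero area.
\item[(ii)] Let $\liminf n^{-1}\ln D_n>0$ at some point. In a disc of radius $e^{-h}$ about it, all but a fraction $O(h^{-1/4}\ln^3h)$ of the points are regular. If $\phi(1)$ is a fixed point, this is asserted for a half disc.
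\item[(iii)] At a summable point with $\ln D_{n+1}/\ln D_n\to1$, the fraction of that disc or half disc which is regular with $|\mu|\le e^{-\theta h}$ tends to $1/\sqrt{1+\theta}$, for every $\theta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{net.prop}, Theorem \ref{main.thm} applies with $\ell=2$ at every summable point. This gives (ii) and (iii). Regular points are not summable, so by Theorem \ref{main.thm}(i) no point of the summable set is a density point of that set. Lebesgue's density theorem gives (i).
\end{proof}

The same argument shows that the transversal summable parameters form a null set in any family that is flat of order $\ell>1$ about each of its parameters.

An explicit example is the curve $\erf[1/(\sqrt{2\alpha}(\varepsilon-1))]=1/\varepsilon$. On it $\phi(1)=1/\varepsilon$ is a fixed point, which is repelling for $\varepsilon$ near 1. Parts (ii) and (iii) apply there in their one-sided form.

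\section{CONCLUSIONS}
\label{conc.sec}

At $T=0$ the orbit of the stored pattern has a positive Lyapunov exponent only on a set of zero area in the region $\varepsilon>1$. The same is true of growth as slow as $D_n\ge n^{1+\eta}$, $\eta>0$. Around each point with a positive exponent, stable cycles fill asymptotically the whole neighborhood (one side of it, at a crisis). Two consequences of earlier theorems complete the picture.

The first concerns typical initial overlaps. Delplanque \cite{del} proved that a $C^\infty$ interval map with positive upper exponent on a set of positive measure has an ergodic absolutely continuous invariant probability with positive exponent. Dobbs \cite{dobbs1} proved that, for a piecewise monotone $C^2$ map, the support of such a measure is a finite union of intervals on which the logarithm of the absolute derivative is integrable. The support would have to contain the turning point, and for (\ref{map0}) the integral diverges there. So at $T=0$, for every $\alpha$ and $\varepsilon>1$, almost no initial overlap has a positive exponent.

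The second concerns thermal noise. Fix $0<T<1$ and let $m_*=\tanh\beta m_*>0$. Put $\varepsilon^{-1/2}=m_*+p/\alpha$ and $m=m_*+z/\alpha$. As $\alpha\to\infty$ the map (\ref{mapT}) converges smoothly to
$$z\mapsto\beta(1-m_*^2)\,\big[z-4\beta(z-p)^2/m_*\big],$$
which runs through the quadratic family as $p$ varies. The Jakobson--Benedicks--Carleson theorem persists under small smooth perturbations of that family \cite{dmvs,tsu1}. For large $\alpha$, a set of weights $\varepsilon$ of positive measure is therefore Collet--Eckmann. Observable chaos in the overlap map is thus an effect of the thermal noise.

By Theorem \ref{net.thm}, almost every point with $\varepsilon>1$ is regular at $T=0$ if and only if almost every non-regular point is summable. The latter is the flat analogue of the theorems of Lyubich \cite{lyu} and of Avila and Moreira \cite{am}. It includes the statement that infinitely renormalizable parameters have measure zero, and we have not proved it.

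\end{document}
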